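# Geometric Depth: An Instance-Optimal Heterogeneous Boosting Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous boosting machines such as SnapBoost draw the maximum depth of each tree at random. The depth classes are nested, so the known convergence rate is best when the depth is not random at all. We ask instead which depth distribution needs the fewest examples. For least-squares boosting on uniform binary features, we bound the test error from above and below, for every target function, in terms of one depth-weighted norm. We deduce that depth $k$ should be drawn with probability $2^{-k}$. When the number of features is polynomial in the sample size, this single distribution matches every rule for choosing depths, including rules that know the target, at a polylogarithmic cost in sample size. It is essentially the only such distribution: with probabilities proportional to $2^{-ak}$, ensembles of size $S$ require $S^{1+|a-1|+o(1)}$ examples. Finally, we give one target on which every fixed depth and every uniform range of depths needs nearly quadratically more examples, whatever the learning rate and stopping time.

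## 1 Introduction

Tree depth is a central hyper-parameter of boosting. Shallow trees cannot represent high-order interactions, and deep trees fit noise quickly. The usual compromise is to tune one depth and use it at every iteration.

The Heterogeneous Newton Boosting Machine (HNBM) of Parnell et al. [1] offers more freedom. It samples the base hypothesis class at each iteration from an arbitrary distribution $\Phi$. Its realization, SnapBoost, takes the tree depth uniformly from a range $[D_{\min},D_{\max}]$.

The theory in [1] does not support this or any other random choice of depth. Its rate improves with the minimum cosine angle $\Theta$, and for nested classes $\Theta$ is largest when all the mass sits on the deepest class.

The goal of this paper is to determine how $\Phi$ should be chosen when the criterion is test error. The answer comes from a race. A large cosine angle makes the machine interpolate quickly, and once it has interpolated it learns nothing more. Deep trees must therefore be frequent enough to learn the interactions, but rare enough to leave time for the weak simple effects.

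**Contributions.**

- For every target and every $\Phi$, we bound the test error from above and below by the distance from the target to a ball in the same norm. In high dimension the two radii agree up to logarithmic factors (Theorems 3 and 4).
- We prove that the geometric depth distribution is instance-optimal. Whatever any depth schedule learns from $n$ examples, it learns from $n\,\mathrm{polylog}(n)$ examples. This holds with $n^\gamma$ features, for any fixed $\gamma>0$ (Theorem 5).
- We compute the worst-case sample complexity exponent of every $\Phi$ in high dimension. Only geometric tails of ratio $1/2$ are optimal (Theorem 6).
- We give a target that geometric depth learns from $S^{1+o(1)}$ examples, while every fixed depth and every uniform range needs $S^{2-o(1)}$ (Theorem 7).

### 1.1 Related Work

**Heterogeneous Boosting.** The minimum cosine angle is due to Lu and Mazumder [2]. Their guarantees, those of [1], and the later global rates for Newton boosting [7] concern the training loss. KTBoost [3] fits every subclass and keeps the best fit, which for nested classes amounts to using the deepest. Krabel et al. [4] study uniformly random depths by simulation. The closest idea to ours is in DeepBoost [5] and its randomized successor [6], which penalize each subclass explicitly according to its complexity. They prove upper bounds on the test error. Here the sampling probabilities alone produce the weighting, and we prove the converse.

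**Generalization of Boosting.** Upper bounds for early-stopped greedy methods in terms of an $\ell_1$-type norm are classical [8, 9, 10]. Ki and Guntuboyina [11] analyze least squares over the function class of XGBoost, rather than the boosting iterates. Tan et al. [12] show that a single tree learns additive functions inefficiently. We know of no earlier result that compares depth schedules target by target or identifies an optimal one.

**Techniques.** Lemma 2 adapts the argument of DeVore and Temlyakov [13]. It also uses the fact that a small learning rate averages out a randomized base learner [14, 15]. Our lower bounds rest on the standard observation that linear convergence limits the path length [16]. The near-orthogonality of polynomial features in Appendix A is familiar from kernel regression [17]. Giving every scale the same budget recalls universal restart strategies [18].

## 2 Heterogeneous Boosting over Tree Depths

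This section describes the machine and bounds its test error for an arbitrary depth distribution.

### 2.1 Preliminaries

We observe $n\ge3$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$. The target is $f^*(x)=\mathbb E[Y\mid X=x]$. The following assumption holds throughout.

**Assumption 1** (Binary features, light-tailed labels). *$X$ is uniform on $\{-1,1\}^d$, and $\mathbb E\exp(Y^2/4)\le2$.*

This implies $\mathbb EY^2\le3$. It holds if $|Y|\le1$, or if $Y$ is a unit-variance linear combination of independent signs.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the population $L^2$ norm and inner product. A subscript $n$ denotes their sample averages, and $|\cdot|$ is the Euclidean norm. The excess test error of $f$ is $\|f-f^*\|^2$. For $J\subseteq[d]$ let $\chi_J(x)=\prod_{j\in J}x_j$.

Fix a largest depth $K\le d$ and put
$$\Lambda=K\log(nd).$$
The letter $C$ denotes absolute constants. The lower bounds need one more assumption.

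**Assumption 2** (Enough features). *Some $k\in[K]$ satisfies $\lfloor d/k\rfloor\ge256\,n^{1/k}\log(nd)$. The smallest such $k$ is denoted $k_0$.*

We have $k_0=1$ once $d\ge Cn\log n$. If $d\ge n^\gamma$, the inequality holds with $k=\lfloor1/\gamma\rfloor+1$ for all large $n$.

### 2.2 Boosting with Random Depth

For $k\in[K]$, the subclass $\mathcal H^{(k)}$ consists of the decision trees of depth at most $k$ with real leaf values. No path queries a feature twice, so a leaf at depth $j$ is a subcube of probability $2^{-j}$. The vector of leaf values of a tree $T$ is $w(T)$.

Let $\Phi=(\phi_1,\dots,\phi_K)$ be a distribution on $[K]$ and let $\epsilon\in(0,1]$. For the squared loss, the HNBM of [1] reads as follows.

> **Algorithm 1.** Set $f^0=0$. For $m=1,\dots,M$:
> 1. Compute the residual vector $r^{m-1}=(y_i-f^{m-1}(x_i))_{i\le n}$.
> 2. Draw $u_m\sim\Phi$, independently of the sample and the past.
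> 3. Fit $b_m\in\arg\min_{b\in\mathcal H^{(u_m)}}\|r^{m-1}-b\|_n$.
> 4. Set $f^m=f^{m-1}+\epsilon b_m$.

A leaf that contains no example receives the value $0$. Ties are broken by any rule that depends only on the sample and $u_1,\dots,u_m$.

### 2.3 Reformulation as a Sequence of Projections

Define
$$e_k(r)=\max\{|\langle r,T\rangle_n|:T\in\mathcal H^{(k)},\ \|T\|_n\le1\},\qquad G_m^2=\sum_k\phi_k\,e_k(r^m)^2 .$$
Each subclass is a union of linear spaces. Hence $b_m$ is an orthogonal projection of $r^{m-1}$, of length $e_{u_m}(r^{m-1})$. The conditional mean of $\|b_m\|_n^2$ is $G_{m-1}^2$, and
$$\|r^{m-1}\|_n^2-\|r^m\|_n^2=\epsilon(2-\epsilon)\|b_m\|_n^2.\tag{1}$$
The left side is at most $2\|r^{m-1}\|_n(\|r^{m-1}\|_n-\|r^m\|_n)$. Telescoping, with $0/0=0$, gives
$$\sum_{m\ge1}\epsilon\|b_m\|_n^2\le\|y\|_n^2,\qquad\sum_{m\ge1}\frac{\epsilon\|b_m\|_n^2}{\|r^{m-1}\|_n}\le2\|y\|_n.\tag{2}$$
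These inequalities hold for any sequence of depths and of learning rates in $(0,1]$.

### 2.4 Theoretical Guarantees

Our bounds depend on two quantities.

**Definition 1** (Fitting rate and $\Phi$-variation). Let $\theta_k=\min(2^k/n,1)$ and $\bar\Phi_k=\sum_{j\ge k}\phi_j$. The *fitting rate* is $\rho=\sum_k\phi_k\theta_k$. The *$\Phi$-variation* of $f$ is
$$V_\Phi(f)=\inf\Big\{\sum_l\frac{\|T_l\|}{\sqrt{\bar\Phi_{k_l}}}:\ f=\sum_lT_l,\ \ T_l\in\mathcal H^{(k_l)},\ \ \bar\Phi_{k_l}>0\Big\}.$$
The corresponding approximation error is $\mathcal A_\Phi(R)=\inf\{\|f-f^*\|^2:V_\Phi(f)^2\le R\}$.

Where it is finite, $V_\Phi$ is a norm, and $V_\Phi(f)\ge\|f\|$. Measure time by $\epsilon M$. Roughly, the machine fits arbitrary labels in time $1/\rho$ and fits $f$ in time $V_\Phi(f)^2$. Two lemmas make this precise.

**Lemma 1.** *(i) On an event $\mathcal E_1$ of probability at least $1-n^{-8}$, every tree $b\in\mathcal H^{(k)}$ that vanishes on its empty leaves satisfies*
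$$\|b\|^2\le C\Lambda\|b\|_n^2,\qquad|w(b)|^2\le C\Lambda n\theta_k\|b\|_n^2 .$$
*(ii) Under Assumption 2, on an event $\mathcal E_2\subseteq\mathcal E_1$ of probability at least $1-1/n$,*
$$e_k(r)^2\ge\frac{\theta_k\|r\|_n^2}{C2^{k_0}\Lambda}\qquad\text{for all }r\in\mathbb R^n\text{ and }k_0\le k\le K .$$
*Both events depend only on the sample.*

**Lemma 2.** *Fix the sample. Let $f=\sum_lT_l$ with $T_l\in\mathcal H^{(k_l)}$, and put $v=\sum_l\|T_l\|_n/\sqrt{\bar\Phi_{k_l}}$. Then, for $M\ge1$,*
$$\mathbb E\|r^M\|_n^2\le\|y-f\|_n^2+\|y\|_n^{8/5}\Big(\frac{v^2}{\epsilon M}\Big)^{1/5}+14\sqrt\epsilon\,\|y\|_n^2 .$$

The proofs are in Appendices A and B. They lead to the following upper bound.

**Theorem 3.** *Let $\delta\in(0,1]$, $\epsilon\le\delta^2$ and $\tau=\delta^2/(\Lambda^6\rho)$. Take $M=\lfloor\tau/\epsilon\rfloor$ if $\tau\ge2$, and $M=0$ otherwise. Then*
$$\mathbb E\|f^M-f^*\|^2\le\mathcal A_\Phi\Big(\frac{\delta^7}{\Lambda^6\rho}\Big)+C\delta .$$

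*Proof sketch.* By Lemma 2, at time $\tau$ the training loss is within $C\delta$ of that of any $f$ with $V_\Phi(f)^2\le\delta^5\tau$. By Lemma 1(i) and (2), $\sum_m\epsilon|w(b_m)|$ is then of order at most $\Lambda\sqrt{n\tau\rho}$. This is small enough for the training loss to control the test loss. Appendix C gives the full proof. ∎

No learning rate or stopping rule takes the machine much further.

**Theorem 4.** *Let Assumption 2 hold, and suppose that $\rho_0=\sum_{k\ge k_0}\phi_k\theta_k$ is positive. Let $\epsilon\in(0,1]$. Let $M$ be any random index, which may depend on $f^*$ and on the whole run. Then*
$$\mathbb E\|f^M-f^*\|^2\ge\Big(1-\frac1n\Big)\,\mathcal A_\Phi\Big(\frac{C2^{k_0}\Lambda^3}{\rho_0}\Big).$$

*Proof.* Fix a sample in $\mathcal E_2$. Lemma 1(ii) gives $G_m\ge c\|r^m\|_n$, where $c^2=\rho_0/(C2^{k_0}\Lambda)$. Taking expectations in (2),
$$\mathbb E\sum_{m\ge0}\epsilon G_m\le\frac1c\,\mathbb E\sum_{m\ge0}\frac{\epsilon G_m^2}{\|r^m\|_n}\le\frac{2\|y\|_n}{c}.$$
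By Lemma 1(i) and $\bar\Phi_k\ge\phi_k$, every value of $M$ satisfies
$$V_\Phi(f^M)\le\sqrt{C\Lambda}\sum_{m\ge1}\frac{\epsilon\|b_m\|_n}{\sqrt{\phi_{u_m}}}.$$
The $m$-th summand has conditional mean $\epsilon\sum_k\sqrt{\phi_k}\,e_k(r^{m-1})\le\epsilon\sqrt K\,G_{m-1}$. Averaging over the sample, we get $\mathbb E[V_\Phi(f^M)\mid\mathcal E_2]\le C\Lambda/c$.

Let $\bar f=\mathbb E[f^M\mid\mathcal E_2]$. Jensen's inequality gives both $V_\Phi(\bar f)^2\le C2^{k_0}\Lambda^3/\rho_0$ and $\mathbb E\|f^M-f^*\|^2\ge\mathbb P(\mathcal E_2)\|\bar f-f^*\|^2$. ∎

If $k_0=1$, or if $\Phi$ uses only depths of at least $k_0$, then $\rho_0=\rho$. The arguments of $\mathcal A_\Phi$ in the two theorems then differ only by the factor $C2^{k_0}\Lambda^9/\delta^7$.

## 3 Geometric Depth: An Instance-Optimal Machine

In this section we fix one distribution and show that it competes with every way of choosing depths.

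### 3.1 The Depth Distribution

Let $\Phi^*$ be given by
$$\phi_k=2^{-k}\quad(k<K),\qquad\phi_K=2^{1-K}.$$
Every depth receives about the same expected budget of leaves, and a tree has at most $K+1$ leaves on average. We have $\bar\Phi^*_k=2^{1-k}$ and $\rho\le(K+1)/n$. Moreover $V_{\Phi^*}=V/\sqrt2$, where
$$V(f)=\inf\Big\{\sum_l2^{k_l/2}\|T_l\|:\ f=\sum_lT_l,\ \ T_l\in\mathcal H^{(k_l)}\Big\}.$$
We call $V(f)^2$ the *size* of $f$. For a unit-norm sum of orthogonal complete trees, Cauchy–Schwarz shows that the size is at most the total number of leaves. For $\Phi^*$, Theorem 3 gives
$$\mathbb E\|f^M-f^*\|^2\le\inf\big\{\|f-f^*\|^2:V(f)^2\le\delta^7n/\Lambda^7\big\}+C\delta.\tag{3}$$

### 3.2 Instance Optimality

A *depth schedule* is any variant of Algorithm 1 that chooses the depths $u_m\in[K]$, the learning rates $\epsilon_m\in(0,1]$, the ties and the stopping time in an arbitrary way. These choices may be random, and may depend on the sample and on the distribution of $(X,Y)$.

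**Theorem 5.** *Let Assumption 2 hold, and let $\hat f$ be the output of any depth schedule on $n$ examples. Let $\delta\in(0,1]$ and*
$$N\ge n\,\delta^{-7}\big(CK\log(Nd)\big)^{2k_0+8}.$$
*Run Algorithm 1 on $N$ examples with $\Phi^*$, choosing $\epsilon$ and $M$ as in Theorem 3. Then*
$$\mathbb E\|f^M-f^*\|^2\le\frac n{n-1}\,\mathbb E\|\hat f-f^*\|^2+C\delta .$$

*Proof sketch.* Up to logarithmic factors, a fitted tree of depth $k\ge k_0$ has length at least $\sqrt{\theta_k}$ times that of the residual. Its contribution to $V$ is at most $\sqrt{n\theta_k}$ times its length. The factors $\theta_k$ cancel in (2), so these trees have total size about $n$ at most, whichever depths were chosen. The shallower trees span a space of dimension about $n$ at most. Hence (3) applies. Appendix D gives the full proof. ∎

If $n^\gamma\le d\le n^{O(1)}$ and $K$ is polylogarithmic in $n$, then $N=n\,\mathrm{polylog}(n)$ suffices for each fixed $\delta$. None of $\Phi^*$, $\epsilon$ and $M$ depends on the target.

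## 4 Comparison Results

We now measure what other depth distributions lose. Both comparisons use the functions
$$g=p^{-1/2}\sum_{l=1}^p\chi_{J_l},$$
where $J_1,\dots,J_p$ are disjoint sets of $k$ features. They satisfy $\|g\|=1$ and $V(g)^2\le2^kp$.

On any leaf, at most $K$ of these parities are constant, and the others have mean zero. On a leaf of depth less than $k$, none is constant. So $|\langle T,g\rangle|\le K\|T\|/\sqrt p$ for every tree $T$, and $\langle T,g\rangle=0$ if $T$ has depth less than $k$. Consequently
$$\langle f,g\rangle^2\le\frac{K^2\bar\Phi_k}{p}\,V_\Phi(f)^2.\tag{4}$$

### 4.1 Worst-Case Benchmark

Let $S=2^K$ and consider all targets of size at most $S$. They include every $\pm1$-valued function of the first $K$ features, so any method needs $\Omega(S)$ examples. Define
$$\kappa(\Phi)=\frac{\sum_k2^k\phi_k}{\min_k2^k\bar\Phi_k}\in[1,\infty].$$
The next theorem shows that the sample complexity of $\Phi$ is $\kappa(\Phi)S^{1+o(1)}$.

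**Theorem 6.** *Fix $\eta>0$. Let $S\to\infty$, with $n\ge S$ and $256\,n\log(nd)\le d\le S^{O(1)}$. The distribution $\Phi$ may depend on $S$.*

*(i) If $n\ge\kappa(\Phi)S^{1+\eta}$, then some choice of $\epsilon$ and $M$ gives $\mathbb E\|f^M-f^*\|^2\to0$, uniformly over targets of size at most $S$.*

*(ii) If $n\le\kappa(\Phi)S^{1-\eta}$, there is a noiseless target of norm $1$ and size at most $S$ with $\mathbb E\|f^M-f^*\|^2\ge1-o(1)$ for every $\epsilon\in(0,1]$ and every random $M$.*

*Proof.* Here $k_0=1$, $\Lambda=O(\log^2S)$ and $\rho=\sum_k2^k\phi_k/n$.

(i) The definitions give $V_\Phi^2\le V^2/\min_k2^k\bar\Phi_k$. Hence $\rho V_\Phi(f^*)^2\le\kappa S/n\le S^{-\eta}$. Apply Theorem 3 with $\delta=S^{-\eta/8}$.

(ii) Let $k$ minimize $2^k\bar\Phi_k$, and take $Y=g(X)$ with $p=S/2^k$. If $V_\Phi(f)^2\le C\Lambda^3/\rho$, then (4) gives
$$\langle f,g\rangle^2\le\frac{C\Lambda^5n}{\kappa S}\to0 .$$
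Since $\|f-g\|\ge1-\langle f,g\rangle$, Theorem 4 proves the claim. ∎

Summing geometric series gives the following values.

| Depth distribution | $\kappa(\Phi)$ | Examples needed, up to $S^{o(1)}$ |
|---|---|---|
| Fixed depth $K$, or best fit over all depths | $S/2$ | $S^2$ |
| Uniform on $[K]$ | $S^{1+o(1)}$ | $S^2$ |
| $\phi_k\propto2^{-ak}$ with $a\ge0$ | $S^{\lvert a-1\rvert+o(1)}$ | $S^{1+\lvert a-1\rvert}$ |
| Geometric, $\Phi^*$ | $(K+1)/2$ | $S$ |

**Uniqueness.** The numerator of $\kappa$ lies between $\max_k2^k\bar\Phi_k$ and $K\max_k2^k\bar\Phi_k$, and $\bar\Phi_1=1$. Thus $\Phi$ attains the optimal exponent if and only if $\bar\Phi_k=2^{-k}S^{o(1)}$ uniformly in $k$.

### 4.2 Single-Target Benchmark

The hard target in Theorem 6 depends on $\Phi$, whereas in practice the depth range is tuned to the problem. Such tuning does not close the gap. Let $S=2^D$ and $d=D+S$, and take one deep tree plus $S$ stumps:
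$$Y=f^*(X),\qquad f^*(x)=\frac1{\sqrt2}\Big(x_1x_2\cdots x_D+\frac1{\sqrt S}\sum_{j=D+1}^{D+S}x_j\Big).$$

**Theorem 7.** *Fix $\eta>0$. Let $S\to\infty$, with $D\le K\le S^{o(1)}$ and $S^{1+\eta}\le n\le S^{2-\eta}$.*

*(i) With $\Phi^*$, some choice of $\epsilon$ and $M$ gives $\mathbb E\|f^M-f^*\|^2\to0$.*

*(ii) If $\Phi$ is uniform on any range $[D_{\min},D_{\max}]\subseteq[K]$, including a single depth, then $\mathbb E\|f^M-f^*\|^2\ge\frac12-o(1)$ for every $\epsilon\in(0,1]$ and every random $M$.*

*Proof.* (i) We have $V(f^*)^2\le4S$. Apply (3) with $\delta=S^{-\eta/8}$.

(ii) If $D_{\max}<D$, every iterate is orthogonal to $x_1\cdots x_D$, so its error is at least $1/2$.

Suppose $D_{\max}\ge D$. For large $S$ we have $k_0\le2$, so $\rho_0\ge\theta_D/K=S/(Kn)$. Let $g=S^{-1/2}\sum_{j>D}x_j$. By (4), every $f$ in the ball of Theorem 4 satisfies
$$\langle f,g\rangle^2\le\frac{C\Lambda^6n}{S^2}\to0 .$$
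Since $\langle f^*,g\rangle=1/\sqrt2$, the claim follows. ∎

For a tuned fixed depth, a quadratic loss is the largest possible. Suppose $V(f^*)^2\le S$. Discarding the trees with $2^k>S/\delta$ changes $f^*$ by at most $\sqrt\delta$ in norm. With the largest remaining depth held fixed, $\rho\le S/(\delta n)$, so Theorem 3 gives error $C\delta$ once $n\ge S^2\Lambda^6/\delta^8$.

## 5 Conclusion

We have characterized what a heterogeneous boosting machine learns with a given depth distribution. The choice that maximizes the minimum cosine angle can be quadratically wasteful in examples, and so can the uniform choice. Halving the probability with each extra level competes with every depth schedule on every target, up to polylogarithmic factors in the sample size.

The results concern the squared loss, uniform binary features and exact tree fits, as in the algorithm analyzed in [1]. They do not cover pruning, leaf penalties or subsampling. We have not optimized the powers of $\Lambda$ and $\delta$. A natural next step is an upper bound for trees grown one split at a time.

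## Broader Impact

This work is theoretical. It suggests a depth distribution that is easy to add to existing software, but we have not tested it on real data.

## References

[1] T. Parnell, A. Anghel, M. Łazuka, N. Ioannou, S. Kurella, P. Agarwal, N. Papandreou and H. Pozidis. SnapBoost: A heterogeneous boosting machine. *NeurIPS*, 2020.

[2] H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 2020.

[3] F. Sigrist. KTBoost: Combined kernel and tree boosting. arXiv:1902.03999.

[4] T. M. Krabel, T. N. T. Tran, A. Groll, D. Horn and C. Jentsch. Random boosting and random² forests: A random tree depth injection approach. arXiv:2009.06078.

[5] C. Cortes, M. Mohri and U. Syed. Deep boosting. *ICML*, 2014.

[6] C. Cortes, M. Mohri and D. Storcheus. Regularized gradient boosting. *NeurIPS*, 2019.

[7] N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581.

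[8] T. Zhang and B. Yu. Boosting with early stopping: Convergence and consistency. *Ann. Statist.*, 2005.

[9] P. Bühlmann. Boosting for high-dimensional linear models. *Ann. Statist.*, 2006.

[10] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.

[11] D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444.

[12] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*, 2022.

[13] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.

[14] C. Dombry and J.-J. Duchamps. Infinitesimal gradient boosting. arXiv:2104.13208.

[15] M. Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.

[16] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

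[17] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[18] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

## A Proof of Lemma 1

**Part (i).** Let $n_A$ be the number of examples in a subcube $A$. There are at most $(2d+1)^K\le e^\Lambda$ subcubes of codimension at most $K$. By Chernoff's inequality and a union bound, with probability at least $1-n^{-8}$ they all satisfy
$$n_A\le2n\mathbb P(A)+C\Lambda,\qquad n\mathbb P(A)\le2n_A+C\Lambda.\tag{5}$$
Call this event $\mathcal E_1$.

A leaf with a nonzero value has $n_A\ge1$, so $n\mathbb P(A)\le C\Lambda n_A$. This proves the first inequality. The second follows from the first together with $|w(b)|^2\le2^k\|b\|^2$ and $|w(b)|^2\le n\|b\|_n^2$.

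**Part (ii).** We use the matrix Chernoff inequality [19, Theorem 1.1]. Let $Q$ be a sum of independent positive semidefinite $n\times n$ matrices, each of operator norm at most $R$, with $\mathbb EQ=I$. Then, for $t\ge1$,
$$\mathbb P(\lambda_{\max}(Q)\ge t)\le n(e/t)^{t/R},\qquad\mathbb P(\lambda_{\min}(Q)\le\tfrac12)\le ne^{-1/(8R)}.$$

Put $\ell=\log(nd)$ and $q=\lfloor d/k_0\rfloor$. Choose disjoint blocks $I_1,\dots,I_{k_0}$ of $q$ features. Let $D_a$ be the diagonal matrix of the $n$ values of feature $a$. Define
$$Q_0=\mathbf 1\mathbf 1^\top,\qquad Q_j=\frac1q\sum_{a\in I_j}D_aQ_{j-1}D_a .$$
Each $Q_j$ is positive semidefinite with unit diagonal. Given the earlier blocks, the summands of $Q_j$ are independent and their means add up to $I$.

Let $t_j=8n^{1-j/k_0}$, so that $\lambda_{\max}(Q_0)\le t_0$. If $\lambda_{\max}(Q_{j-1})\le t_{j-1}$, Assumption 2 lets us take $R=t_j/(256\ell)$. Then $\lambda_{\max}(Q_j)\le t_j$, except with probability $ne^{-256\ell}$. At the last step $R=1/(32\ell)$, so $\lambda_{\min}(Q_{k_0})\ge1/2$, except with probability $ne^{-4\ell}$.

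The failure probabilities total at most $2n^{-3}$. Therefore $\mathcal E_2=\mathcal E_1\cap\{\lambda_{\min}(Q_{k_0})\ge1/2\}$ has probability at least $1-1/n$.

The matrix $Q_{k_0}$ is an average of matrices $(\chi_J(x_i)\chi_J(x_{i'}))_{i,i'}$ with $|J|=k_0$. So on $\mathcal E_2$, for each $z\in\mathbb R^n$, some such $J$ satisfies
$$\Big(\sum_iz_i\chi_J(x_i)\Big)^2\ge\tfrac12|z|^2.\tag{6}$$

Given $r$ and $k\ge k_0$, build a tree as follows. First query features $1,\dots,k-k_0$. By (5), each resulting cell $A$ has $n_A\le C2^{k_0}\Lambda/\theta_k$. Apply (6) to the restriction of $r$ to $A$, obtaining a set $J_A$. Below $A$, query the features of $J_A$ that have not yet been queried.

This tree has depth at most $k$. The functions $1_A\chi_{J_A}$ lie in the span of its leaf indicators and have disjoint supports. Projecting $r$ onto them gives
$$e_k(r)^2\ge\frac1n\sum_{A:\,n_A>0}\frac1{2n_A}\sum_{x_i\in A}r_i^2\ge\frac{\theta_k\|r\|_n^2}{C2^{k_0}\Lambda}.\qquad∎$$

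## B Proof of Lemma 2

By homogeneity, assume $\|y\|_n=1$. Let $\bar b_t$ be the conditional mean of $b_t$ given the past. Define the martingales
$$Z_m=\epsilon\sum_{t\le m}(b_t-\bar b_t),\qquad U_m=\epsilon(2-\epsilon)\sum_{t\le m}\big(\|b_t\|_n^2-G_{t-1}^2\big).$$
By (1) and $\|b_t\|_n\le1$, we have $\mathbb E\|Z_m\|_n^2\le\epsilon$ and $\mathbb EU_m^2\le2\epsilon$. Put
$$\zeta=\sup_m|U_m|+2\sup_m\|Z_m\|_n .$$
Doob's inequality gives $\mathbb E\zeta\le7\sqrt\epsilon$.

Let $a_m=\|r^m\|_n^2-\|y-f\|_n^2$, and set
$$\alpha_m=a_m+U_m-\zeta,\qquad v_m=v+\epsilon\sum_{t<m}G_t .$$
Then $\alpha_0\le1$ and $a_m\le\alpha_m+2\zeta$. By (1),
$$\alpha_{m+1}\le\alpha_m-\epsilon G_m^2.\tag{7}$$

Next we bound $G_m$ from below. The subclasses are nested, so $\bar\Phi_k\,e_k(r^m)^2\le G_m^2$. This gives $\langle r^m,f\rangle_n\le G_mv$. Also,
$$|\langle r^m,\bar b_t\rangle_n|\le\sum_k\phi_k\,e_k(r^m)\,e_k(r^{t-1})\le G_mG_{t-1}.$$
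By convexity,
$$a_m\le2\langle r^m,f-f^m\rangle_n\le2G_mv_m+2\|Z_m\|_n .$$
By the definition of $\zeta$, it follows that
$$\alpha_m\le2G_mv_m.\tag{8}$$

The rest of the argument is pathwise. Suppose $\alpha_M>0$. Then $\alpha_m>0$ and $v_m>0$ for all $m\le M$. With $s=\epsilon G_m/v_m$, inequalities (7) and (8) give $\alpha_{m+1}\le\alpha_me^{-s/2}$, while $v_{m+1}\le v_me^s$. Hence $\alpha_m^2v_m\le v$.

Substituting into (8) gives $G_m\ge\alpha_m^3/(2v)$. By (7) and the convexity of $\alpha\mapsto\alpha^{-5}$,
$$\alpha_{m+1}^{-5}\ge\alpha_m^{-5}+5\alpha_m^{-6}\epsilon G_m^2\ge\alpha_m^{-5}+\epsilon/v^2 .$$
Thus $\alpha_M\le(v^2/(\epsilon M))^{1/5}$, and this also holds when $\alpha_M\le0$. Take expectations in $a_M\le\alpha_M+2\zeta$. ∎

## C Proof of Theorem 3

Fix $f$ with $V_\Phi(f)^2\le\delta^7/(\Lambda^6\rho)=\delta^5\tau$. If $\tau<2$, then $\|f\|\le\sqrt2\,\delta$. So $\|f^0-f^*\|^2\le\|f-f^*\|^2+C\delta$, as required.

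Now let $\tau\ge2$. Since $\rho\ge1/n$, we have $1\le\tau/2\le\epsilon M\le\tau\le n$ and $1/n\le\delta^2$.

**Step 1: training loss.** Apply Lemma 2 to a representation of $f$ and average over the sample. Minkowski's inequality gives $(\mathbb Ev^2)^{1/2}\le\sum_l\|T_l\|/\sqrt{\bar\Phi_{k_l}}$. Hölder's inequality gives $\mathbb E[\|y\|_n^{8/5}v^{2/5}]\le3(\mathbb Ev^2)^{1/5}$. Taking the infimum over representations,
$$\mathbb E\|r^M\|_n^2\le\|Y-f\|^2+C\delta.\tag{9}$$

**Step 2: complexity of the ensemble.** Condition on $u_1,\dots,u_M$, which are independent of the sample. Put $\xi=\epsilon\sum_{m\le M}\theta_{u_m}$. Then $\xi\ge1/n$ and $\mathbb E\xi\le\delta^2/\Lambda^6$.

Let $B=\sqrt{40\log n}$, so that $\mathbb P(|Y|>B)\le2n^{-10}$. Suppose that $\mathcal E_1$ holds and that all $|y_i|\le B$. Then Lemma 1(i), Cauchy–Schwarz and (2) give
$$\sum_{m\le M}\epsilon|w(b_m)|\le\sqrt{C\Lambda n\xi}\,\|y\|_n\le W:=C\Lambda\sqrt{n\xi}.$$
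We take the last constant large enough that $W\ge B$.

Let $\mathcal G$ be the class of sums of trees from $\mathcal H^{(K)}$ with $\sum_l|w(T_l)|\le W$. Its members are bounded by $W$. For any $n$ points, any signs $\sigma_i$ and any $h\in\mathcal G$, Cauchy–Schwarz over the leaves of each tree gives
$$\Big|\sum_i\sigma_ih(x_i)\Big|\le W\sqrt n\,\max_{A:\,n_A>0}\frac{|\sum_{x_i\in A}\sigma_i|}{\sqrt{n_A}} .$$
For random signs, the maximum is over at most $e^\Lambda$ subgaussian variables of unit variance proxy. So the Rademacher complexity of $\mathcal G$, maximized over all sets of $n$ points, satisfies $\mathfrak R\le CW\sqrt{\Lambda/n}$.

**Step 3: test loss.** We use [20, Theorem 1] for the squared loss. If the labels and the functions in a class are bounded by $W$, then with probability at least $1-\beta$, every function in the class with training loss $\hat L$ has test loss at most
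$$\hat L+C\big(\sqrt{\hat L\Delta}+\Delta\big),\qquad\Delta=\mathfrak R^2\log^3n+\frac{W^2\log(1/\beta)}n .$$
Apply this with $\beta=n^{-8}$ and with the label $\bar Y$ obtained by clipping $Y$ to $[-B,B]$. Here $\Delta\le C\Lambda^6\xi$. So on an event $\mathcal F$ of probability at least $1-4n^{-8}$,
$$\|\bar Y-f^M\|^2\le\|r^M\|_n^2+C\big(\|y\|_n\Lambda^3\sqrt\xi+\Lambda^6\xi\big).$$
The last term has expectation at most $C\delta$, so the whole right side has expectation at most $C$. Also $\|Y-\bar Y\|\le Cn^{-2}$.

Combine these bounds with (9) and the identity $\|Y-h\|^2=\|Y-f^*\|^2+\|h-f^*\|^2$. The result is
$$\mathbb E\big[\|f^M-f^*\|^21_{\mathcal F}\big]\le\|f-f^*\|^2+C\delta .$$

Finally, $\sup|b_m|\le\sqrt n\|b_m\|_n$ always holds. By (2), $\sup|f^M|\le\sqrt{n\tau}\,\|y\|_n\le n\|y\|_n$. By Cauchy–Schwarz, the complement of $\mathcal F$ contributes at most $Cn^{-2}\le C\delta$. Taking the infimum over $f$ completes the proof. ∎

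## D Proof of Theorem 5

**Step 1: trees of depth at least $k_0$.** Group the leaves of a tree $T$ by their depth $j$. The part of $T$ carried by the leaves of depth $j$ is a tree of depth at most $j$. Its norm is $2^{-j/2}$ times the Euclidean norm of its leaf values. By Cauchy–Schwarz, $V(T)\le\sqrt{2K}\,|w(T)|$, where the factor $2$ allows for constant trees.

Let $h=\sum_{m\le M:\,u_m\ge k_0}\epsilon_mb_m$, for the run of the depth schedule. On $\mathcal E_2$, the two parts of Lemma 1 give, for each term of this sum,
$$|w(b_m)|\le\sqrt{C\Lambda n\theta_{u_m}}\,\|b_m\|_n\le C2^{k_0/2}\Lambda\sqrt n\,\frac{\|b_m\|_n^2}{\|r^{m-1}\|_n}.$$
By (2), $V(h)\le C2^{k_0/2}\Lambda^{3/2}\sqrt n\,\|y\|_n$. By Jensen's inequality, $\bar h=\mathbb E[h\mid\mathcal E_2]$ satisfies
$$V(\bar h)^2\le C2^{k_0}\Lambda^3n.\tag{10}$$

**Step 2: a comparison function.** Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $k_0$. Define
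$$f=\Pi f^*+(I-\Pi)\bar h .$$
The function $\hat f-h$ is a sum of trees of depth less than $k_0$, so $(I-\Pi)\hat f=(I-\Pi)h$. By Jensen's inequality,
$$\|f-f^*\|^2=\|(I-\Pi)(\bar h-f^*)\|^2\le\mathbb E\big[\|\hat f-f^*\|^2\mid\mathcal E_2\big]\le\frac n{n-1}\,\mathbb E\|\hat f-f^*\|^2.\tag{11}$$

**Step 3: its size.** Put $j=k_0-1$. If a polynomial has degree at most $j$, its $V$-norm is at most $2^{k_0/2}$ times the $\ell_1$ norm of its coefficients.

There are at most $(2d)^j$ monomials of degree at most $j$. If $j\ge1$, the minimality of $k_0$ gives $d\le257\,n^{1/j}\Lambda$. In all cases, then, $(2d)^j\le n(C\Lambda)^j$. Since $\|f^*\|^2\le3$, Cauchy–Schwarz gives
$$V(\Pi f^*)^2\le n(C\Lambda)^{k_0}.$$

The indicator of a leaf $A$ has at most $(2K)^j$ nonzero coefficients of degree at most $j$, each equal to $\pm\mathbb P(A)$. So for every tree $T$, the coefficients of $\Pi T$ have $\ell_1$ norm at most $(2K)^j\|T\|$. It follows that
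$$V(\Pi\bar h)\le2^{k_0/2}(2K)^j\,V(\bar h).$$

Together with (10), these bounds give $V(f)^2\le n(C\Lambda)^{2k_0+1}$. By the hypothesis on $N$, this is at most $\delta^7N/(K\log(Nd))^7$. Apply (3) with $N$ examples, and then (11). ∎
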